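\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,geometry,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\bar\mu}
\newcommand{\err}{\mathrm{err}}
\newcommand{\serr}{\widehat{\err}}
\newcommand{\ksu}{\textup{\textsf{KSU}}}
\newcommand{\optinet}{\textup{\textsf{OptiNet}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Nearest-Neighbor Sample Compression:\\ A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

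\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kontorovich, Sabato and Weiss that the compression-based multiclass 1-nearest-neighbor algorithm \ksu\ is strongly Bayes-consistent in doubling metric spaces. Earlier proofs compare the learned classifier with the population majority vote on its random Voronoi cells. We instead bound its training error, deterministically, by the empirical frequency of one fixed event whose probability is nearly the Bayes risk, and apply the law of large numbers. The proof needs no regression functions, missing-mass estimates or union bounds over partitions. It applies unchanged to Preiss's infinite-dimensional space, and a few more lines give the later extension to all separable metric spaces.
\end{abstract}

\section{Introduction}

This paper concerns a regularized form of the 1-nearest-neighbor (1-NN) rule. The plain rule memorizes label noise and so fails to reach the Bayes risk in general \cite{CH}. Kontorovich, Sabato and Urner \cite{KSU} proposed keeping only a $\g$-net of the sample, labeling each net point by a majority vote in its Voronoi cell, and choosing $\g$ by a sample compression bound. Kontorovich, Sabato and Weiss \cite{KSW} named the passive version of this algorithm \ksu. Their main theorem states that it is strongly Bayes-consistent in doubling spaces, for any countable set of labels.

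We show that this theorem follows from two elementary facts. First, after discarding a set of labeled points whose probability is barely more than the Bayes risk, any two remaining points with different labels are more than some $r>0$ apart. Second, at scale $r/2$ the remaining sample points in a Voronoi cell must then agree on their label, so the majority vote makes no more mistakes than there are discarded sample points. The discarded set does not depend on the sample, and the law of large numbers counts these points.

\paragraph{Main results.} Our contribution is the proof, which gives the following.
\begin{itemize}
\item Theorem~\ref{thm:main} is the consistency theorem \cite[Theorem 2]{KSW}, for arbitrary nets, countably many labels and every admissible compression bound. We obtain it in all totally bounded spaces, and without assuming that the bound is monotone. The infinite-dimensional consistency result of \cite{KSW}, which had a separate proof, becomes a special case (Corollary~\ref{cor:preiss}).
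\item Theorem~\ref{thm:sep} covers all separable spaces, including unbounded doubling spaces, under the condition on the compression bound introduced in \cite{HKSW}. This recovers the consistency theorem of that paper.
\end{itemize}
The proof in \cite{KSW} uses two conventions that its theorem does not list: the diameter is finite, and the algorithm compares all scales $\g>0$. We make both explicit, and show in Appendix~\ref{ap:conventions} that the statement is false if either is dropped.

\paragraph{Related work.}
The proof in \cite{KSW} adapts the analysis of data-dependent partitions in \cite[Theorem 21.2]{DGL} and of margin regularization in \cite{KW}. The closest later proof is that of Hanneke, Kontorovich, Sabato and Weiss \cite{HKSW}, who treat a slight variant, \optinet, in separable spaces. They keep the same architecture, approximate by Lipschitz functions in place of compactly supported ones, and add the observation that nets of a fixed scale grow sublinearly. We reprove and use that observation in Theorem~\ref{thm:sep}. Their approach was extended to metric losses in \cite{CK}. Gy\"orfi and Weiss \cite{GW} obtained a shorter consistency proof by changing the algorithm: their prototypes form an independent sample of prescribed size, so their result does not cover \ksu. Section~\ref{sec:compare} compares the proofs.

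Both of our ingredients have precedents. Lemma~\ref{lem:vote} is essentially the argument by which \cite{KSU} compares a majority-labeled net with the number of examples that must be removed to separate the sample. Lemma~\ref{lem:margin} is a Lusin-type consequence of the regularity of measures. Regularity was used to produce separated sets in Steinwart's consistency proof for support vector machines \cite{Steinwart}, and Dasgupta and So \cite{DS} analyze noiseless online 1-NN through related ``mutually-labeling'' sets. What we add is that these two facts together prove the consistency theorem. The use of the Borel--Cantelli lemma and the comparison of the selected scale with a fixed one are as in \cite{KSW}.

\paragraph{Paper outline.}
Sections~\ref{sec:setting} and~\ref{sec:alg} give the notation and the algorithm, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:finite} contains the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:infinite} treats infinite dimensions. The appendices, on which these proofs do not depend, supply an explicit compression bound and discuss the two conventions.

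\section{Setting and Notation}\label{sec:setting}

Let $(\X,\rho)$ be a metric space, $\Y$ a countable set of labels, and $\bmu$ a Borel probability measure on $\X\times\Y$ with marginal $\mu$ on $\X$. The sample $S_n=(X_i,Y_i)_{i\in[n]}$, where $[n]=\{1,\dots,n\}$, consists of the first $n$ terms of an i.i.d.\ sequence with law $\bmu$. Its empirical measure is $\bmu_n$. For a measurable $f:\X\to\Y$, put
\[
\err(f)=\bmu\{(x,y):f(x)\ne y\},\qquad \serr(f)=\bmu_n\{(x,y):f(x)\ne y\}.
\]
The Bayes risk is $R^*=\inf_f\err(f)$. An algorithm with outputs $h_n$ is \emph{strongly Bayes-consistent} if $\err(h_n)\to R^*$ almost surely.

A finite list $S'$ of labeled points partitions $\X$ into \emph{Voronoi cells}, by sending each $x$ to a nearest point of the list. Ties are broken by any fixed rule that ignores the labels. The 1-NN classifier $h_{S'}$ gives each cell the label of its point. All arbitrary choices, here and below, are assumed to be made measurably.

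For $\g\ge0$, a \emph{$\g$-net} of a finite set $A$ is a subset whose points are pairwise more than $\g$ apart and which has a point at distance at most $\g$ from each point of $A$. The space is \emph{doubling} (has finite doubling dimension) if, for some $\lambda$, every ball is covered by $\lambda$ balls of half the radius. It is \emph{totally bounded} if for each $r>0$ it is covered by finitely many balls of radius $r$. Repeated halving shows that bounded doubling spaces are totally bounded and that all doubling spaces are separable.

Besides the Borel--Cantelli lemma and the strong law of large numbers, we use one textbook fact \cite[Theorem 1.1]{Billingsley}. If $\nu$ is a finite Borel measure on a metric space and $A$ is a Borel set, then
\begin{equation}\label{eq:regular}
\nu(A)=\sup\{\nu(F):F\subseteq A,\ F\text{ closed}\}.
\end{equation}

\section{Majority-based compression}\label{sec:alg}

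Algorithm~\ref{alg:ksu} describes \ksu. The nets, and the winners of tied votes, may be chosen arbitrarily.

\begin{algorithm}[h]
\caption{\ksu\ \cite{KSU,KSW}}\label{alg:ksu}
\begin{algorithmic}[1]
\Require a sample $S_n$, a confidence parameter $\delta$, and a bound $Q$
\For{$\g\in\Gamma:=\{\rho(X_i,X_j):i,j\in[n]\}$}
\State take a $\g$-net of $\{X_1,\dots,X_n\}$ and call its size $m_n(\g)$
\State form $S_n'(\g)$ by giving each net point a most frequent label among the examples in its cell
\State put $\alpha_n(\g):=\serr(h_{S_n'(\g)})$
\EndFor
\State choose $\g_n^*\in\Gamma$ minimizing $Q(n,\alpha_n(\g),2m_n(\g),\delta)$
\State \Return $h_n:=h_{S'_n(\g_n^*)}$
\end{algorithmic}
\end{algorithm}

The set $\Gamma$ represents every scale $\g>0$. Indeed, if $\g'$ is the largest element of $\Gamma$ not exceeding $\g$, then no sample distance lies in $(\g',\g]$, so the $\g'$-net is also a $\g$-net.\footnote{The text of \cite{KSW} has the algorithm examine all scales $\g>0$, whereas its pseudocode removes $0$ from $\Gamma$ and thereby loses the scales below the least positive distance. Appendix~\ref{ap:zero} covers that version as well.} We extend $S_n'$, $\alpha_n$ and $m_n$ to all $\g>0$ by this rounding.

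Call $S'$ an \emph{$(\alpha,2m)$-compression} of $S_n$ if $\serr(h_{S'})\le\alpha$ and $S'=(X_{i_t},Y_{j_t})_{t\in[m]}$ for some indices $i_t,j_t\in[n]$ with $i_1,\dots,i_m$ distinct. Every cell of a net contains an example, so its majority label occurs in the sample. Hence $S_n'(\g)$ is an $(\alpha_n(\g),2m_n(\g))$-compression.

The hypotheses that \cite{KSW} places on $Q$ are the following (see also their restatement in \cite[Section 3]{HKSW}).
\begin{description}
\item[Property 1.] For all $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $(\alpha,2m)$-compression $S'$ of $S_n$, with $\alpha\in[0,1]$ and $m\in[n]$, satisfies $\err(h_{S'})\le Q(n,\alpha,2m,\delta)$.
\item[Property 2.] $Q$ is increasing in its second and third arguments.
\item[Property 3.] For some summable sequence $\delta_n\in(0,1)$, the quantity
\[
\Delta_n(m):=\sup_{\alpha\in[0,1]}\big(Q(n,\alpha,2m,\delta_n)-\alpha\big)
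\]
tends to $0$ as $n\to\infty$, for each fixed $m$.
\end{description}
For separable spaces, \cite{HKSW} strengthens the last of these.
\begin{description}
\item[Property 3$'$.] For some summable sequence $\delta_n\in(0,1)$, we have $\Delta_n(m_n)\to0$ whenever $m_n/n\to0$.
\end{description}
On a sample of size $n$, the algorithm is always run with $\delta=\delta_n$. Appendix~\ref{ap:bound} verifies all four properties for an explicit $Q$.

\section{Main results}\label{sec:results}

The first theorem contains the main theorem of \cite{KSW}.

\begin{theorem}\label{thm:main}
Let $(\X,\rho)$ be a doubling space of finite diameter, or any other totally bounded metric space, and let $Q$ satisfy Properties 1 and 3. Then for every distribution $\bmu$, the output of \ksu\ satisfies $\err(h_n)\to R^*$ almost surely.
\end{theorem}

In an unbounded space the nets of a fixed scale can grow with $n$, and Property 3 is too weak (Proposition~\ref{prop:unbounded}). With Property 3$'$, neither the diameter nor the dimension matters.

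\begin{theorem}[cf.\ \cite{HKSW}]\label{thm:sep}
Let $(\X,\rho)$ be any metric space and let $Q$ satisfy Properties 1 and 3$'$. If $\mu$ is concentrated on a separable subset of $\X$, then $\err(h_n)\to R^*$ almost surely. In particular, this holds for every distribution on every doubling space.
\end{theorem}

\section{Bayes-consistency in finite dimensions}\label{sec:finite}

Say that a set $G\subseteq\X\times\Y$ has \emph{margin $r$} if $\rho(x,x')>r$ whenever $(x,y),(x',y')\in G$ and $y\ne y'$. We write $G^c$ for its complement in $\X\times\Y$. The two lemmas below hold in every metric space.

\begin{lemma}\label{lem:margin}
For every $\eps>0$ there are $r>0$ and a Borel set $G$ with margin $r$ such that $\bmu(G^c)<R^*+\eps$.
\end{lemma}

\begin{proof}
Take $f$ with $\err(f)<R^*+\eps$, and put $\mu_y(A)=\bmu(A\times\{y\})$. Then
\[
\sum_{y\in\Y}\mu_y\big(f^{-1}(y)\big)=1-\err(f)>1-R^*-\eps .
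\]
The inequality is strict, so it persists if we sum over a suitable finite set $\Y'\subseteq\Y$ and, by \eqref{eq:regular}, replace each $f^{-1}(y)$ by a suitable closed subset $F_y$. These finitely many closed sets are disjoint, so a point of one has positive distance from each of the others (with $\rho(x,\emptyset)=\infty$). Hence the Borel sets
\[
F_y^r=\{x\in F_y:\rho(x,F_{y'})>r\text{ for all }y'\in\Y'\setminus\{y\}\}
\]
increase to $F_y$ as $r\downarrow0$. For small $r>0$, the set $G=\bigcup_{y\in\Y'}F_y^r\times\{y\}$ therefore has $\bmu(G)>1-R^*-\eps$. It has margin $r$ by construction.
\end{proof}

\begin{lemma}\label{lem:vote}
If $G$ has margin $2\g$, then $\alpha_n(\g)\le\bmu_n(G^c)$ for every sample.
\end{lemma}

\begin{proof}
Each sample point is within $\g$ of its nearest net point, so two sample points in the same cell are within $2\g$ of each other. The examples of a cell that belong to $G$ thus share one label. The majority label is correct on at least that many examples of the cell. Summing over the cells gives $1-\alpha_n(\g)\ge\bmu_n(G)$.
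\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps>0$, take $G$ and $r$ from Lemma~\ref{lem:margin}, and put $\g=r/2$. Almost surely, for all large $n$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\err(h_n)&\le Q\big(n,\alpha_n(\g_n^*),2m_n(\g_n^*),\delta_n\big)&&\text{(Property 1 and Borel--Cantelli)}\\
&\le Q\big(n,\alpha_n(\g),2m_n(\g),\delta_n\big)&&\text{(choice of $\g_n^*$)}\\
&\le \bmu_n(G^c)+\Delta_n\big(m_n(\g)\big)&&\text{(definition of $\Delta_n$ and Lemma~\ref{lem:vote}).}
\end{aligned}
\end{equation}
By the strong law, $\bmu_n(G^c)\to\bmu(G^c)<R^*+\eps$ almost surely. Now cover $\X$ by finitely many balls of radius $\g/3$, say $N$ of them. Each contains at most one net point, so $m_n(\g)\in[N]$ for all $n$, and $\Delta_n(m_n(\g))\to0$ by Property 3. Thus $\limsup_n\err(h_n)\le R^*+\eps$ almost surely. Since $\err(h_n)\ge R^*$, taking $\eps=1,\frac12,\frac13,\dots$ completes the proof.
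\end{proof}

\subsection{Comparison to previous proofs}\label{sec:compare}

The proofs in \cite{KSW,HKSW} also begin with the first two lines of \eqref{eq:chain}. Their work lies in bounding $\alpha_n(\g)$, which they do by way of the true error of an auxiliary classifier, the population majority vote on the random cells. In \cite[Appendix B]{KSW} this takes four steps:
\begin{enumerate}
\item approximating the conditional label probabilities in $L_1(\mu)$ by continuous functions;
\item showing that population majority votes are nearly optimal, uniformly over fine partitions;
\item bounding the mean and the deviations of the missing mass, so that the cells are small outside a set of small measure;
\item returning from true to empirical error, by Hoeffding's inequality and a union bound over all possible nets.
\end{enumerate}
Lemmas~\ref{lem:margin} and~\ref{lem:vote} replace all four. The auxiliary classifier can be avoided because Property 1 asks only for a small \emph{training} error. We therefore look at the cells only on the sample, where they are small by the definition of a net. Moreover, a single set $G$ serves all nets at once.

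The exponential tail estimate in the earlier proof is retained. In the setting of Theorem~\ref{thm:main}, applying Hoeffding's inequality to $\bmu_n(G^c)$ in \eqref{eq:chain} gives $\P[\err(h_n)>R^*+2\eps]\le\delta_n+e^{-n\eps^2/2}$ as soon as $\max_{m\in[N]}\Delta_n(m)\le\eps/2$.

\begin{remark}
The argument also applies to the condensing rule of \cite[Theorem 4]{GKN}, whose consistency was conjectured in \cite[Appendix B.1]{KSW}. At scale $\g$, that rule deletes a minimum number $k_n(\g)$ of examples so that the rest have margin $\g$, and keeps a $\g$-net of the rest. It selects $\g$ by minimizing a bound of the form $Q(n,k_n(\g)/n,\ell_n(\g),\delta_n)$, where $\ell_n(\g)$ is a packing estimate for the size of the net. This bound has Property 3 and holds for the output with probability at least $1-\delta_n$ \cite[Corollary 1]{GKN}. In a bounded doubling space, $\ell_n(\g)$ takes finitely many values for fixed $\g$. Deleting the examples in $G^c$ is one admissible choice, so $k_n(\g)/n\le\bmu_n(G^c)$. With this inequality in place of Lemma~\ref{lem:vote}, the proof above shows that the rule is strongly Bayes-consistent in such spaces.
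\end{remark}

\section{Bayes-consistency in infinite dimensions}\label{sec:infinite}

Given positive integers $N_1,N_2,\dots$, Preiss's space \cite{Preiss} consists of the finite and infinite sequences $z$ with $z_i\in[N_i]$. Its metric is
\[
\rho(z,z')=2\cdot2^{-|z\wedge z'|}-2^{-|z|}-2^{-|z'|},
\]
where $z\wedge z'$ is the longest common prefix, $|\cdot|$ is length, and $2^{-\infty}=0$. For suitable $N_i$, the space carries a noiseless distribution on which no $k_n$-NN rule with $k_n/n\to0$ is consistent \cite{CG}. In \cite[Theorem 5]{KSW}, \ksu\ was shown to be weakly consistent for that distribution, by classifying the possible shapes of the Voronoi cells. Theorem~\ref{thm:main} makes the classification unnecessary.

\begin{corollary}\label{cor:preiss}
Under Properties 1 and 3, \ksu\ is strongly Bayes-consistent for every distribution on Preiss's space.
\end{corollary}

\begin{proof}
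There are finitely many sequences of length at most $k$, and every longer sequence is within $2^{-k}$ of its prefix of length $k$. So the space is totally bounded.
\end{proof}

For general separable spaces, only the estimate of the net size changes.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Total boundedness was used above only to show that $\Delta_n(m_n(\g))\to0$. By Property 3$'$, applied along each sample path, it now suffices to show that $m_n(\g)/n\to0$ almost surely. Take balls $B_1,B_2,\dots$ of radius $\g/3$ whose union has full measure, and let $U_N=B_1\cup\dots\cup B_N$. Each ball contains at most one net point, so
\[
m_n(\g)\le N+|\{i\in[n]:X_i\notin U_N\}|.
\]
By the strong law, almost surely $\limsup_n m_n(\g)/n\le1-\mu(U_N)$ for every $N$. Let $N\to\infty$.
\end{proof}

\begin{remark}
\optinet\ \cite{HKSW} defines nets with the strict and weak inequalities interchanged, and uses the scale $\infty$ in place of $0$. Rounding $\g$ up then shows that its candidates include a $\g$-net for every $\g>0$. Our proofs use only that net points are at least $\g$ apart and that each sample point is at most $\g$ from the net. Both theorems therefore hold for \optinet.
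\end{remark}

\appendix

\section{An explicit compression bound}\label{ap:bound}

For completeness we exhibit an admissible $Q$. The argument is the standard one for sample compression \cite{GHS}, with the encoding by two unordered sets taken from \cite{HKSW}.

\begin{proposition}\label{prop:bound}
Suppose that distance ties are broken in favor of the smallest sample index. Then
\[
Q_0(n,\alpha,k,\delta)=\alpha+\frac kn+\sqrt{\frac{k\ln(2en/k)+\ln(n/\delta)}{2n}},\qquad k\in[2n],
\]
satisfies Properties 1, 2, 3 and 3$'$, with $\delta_n=(n+1)^{-2}$.
\end{proposition}

\begin{proof}
The function $u\ln(2e/u)$ increases on $(0,2]$ and tends to $0$ as $u\downarrow0$. This gives Properties 2, 3 and 3$'$.

For Property 1, fix $m\in[n]$ and let $t$ be the square root above for $k=2m$. For $I,J\subseteq[n]$ with $|I|=m$ and $|J|\le m$, define $h_{I,J}$ on the Voronoi cells of $(X_i)_{i\in I}$ as follows. A cell receives the label $Y_j$, for the least $j\in J$ such that $X_j$ lies in the cell. If there is no such $j$, it receives a dummy label outside $\Y$.

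Given a compression $S'$ with points $(X_i)_{i\in I}$, form $J$ by choosing one correctly classified example from each cell that has one. Then $h_{I,J}$ agrees with $h_{S'}$ on those cells and is always wrong elsewhere. Thus $\serr(h_{I,J})=\serr(h_{S'})$ and $\err(h_{I,J})\ge\err(h_{S'})$, and it suffices to prove the bound for the classifiers $h_{I,J}$.

Fix $I,J$ and condition on the examples indexed by $I\cup J$. The other examples number between $n-2m$ and $n$, and each is misclassified independently with probability $\err(h_{I,J})$. By Hoeffding's inequality,
\[
n\,\serr(h_{I,J})\ge n\,\err(h_{I,J})-2m-nt,
\]
except with probability at most $e^{-2nt^2}=(en/m)^{-2m}\delta/n$. There are at most $(en/m)^{2m}$ pairs $(I,J)$. A union bound over these pairs and over $m\in[n]$ finishes the proof.
\end{proof}

\section{The two conventions}\label{ap:conventions}

\subsection{The smallest scale}\label{ap:zero}

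Suppose that $0$ is removed from $\Gamma$, as in the pseudocode of \cite{KSW}. Theorem~\ref{thm:main} still holds whenever $\mu$ is not concentrated on a finite set, which includes Preiss's distribution. In that case each set $\{X_1,\dots,X_k\}$ has measure less than $1$, so almost surely some later point falls outside it. The number of distinct sample points thus eventually exceeds the number $N$ in the proof. Two of them then share a ball, so $\Gamma$ has a positive element below $\g$ and \eqref{eq:chain} holds as before.

For finitely supported $\mu$, that version can be inconsistent. Take two atoms of mass $1/2$ with different deterministic labels. The only positive scale is the distance between them, and at that scale the net is a single point. The error is then $1/2$, whereas $R^*=0$.

\subsection{Finite diameter}

The proof in \cite[Appendix B]{KSW} bounds the size of a net in terms of the diameter of $\X$, and \cite{HKSW} records finite diameter as a hypothesis of the theorem. The latter paper also points out that a penalty of order $k\ln n/n$, such as the one in the bound of \cite{KSW}, obstructs consistency when nets grow too fast. The following example shows that this already happens in a subset of the line.

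\begin{proposition}\label{prop:unbounded}
Let $Q$ satisfy Property 3 and $Q(n,\alpha,k,\delta)\ge ck\ln n/n$ for some $c>0$. (For instance, $Q_0+k\ln n/n$ does so and has Properties 1--3.) There is a distribution with $R^*=0$ on the doubling space $\N=\{1,2,\dots\}\subset\mathbb R$ for which $\liminf_n\err(h_n)>0$ almost surely.
\end{proposition}

\begin{proof}
Let $\mu(j)$ be proportional to $1/(j\ln^{3/2}(j+1))$. Give the point $1$ the label $1$ and all other points the label $0$. Let $D_n$ be the number of distinct sample points. For large $n$ we have $n\mu(j)\le1$ for all $j\ge n$, so
\[
\E D_n\ge\sum_{j\ge n}\big(1-e^{-n\mu(j)}\big)\ge\frac n2\sum_{j\ge n}\mu(j)=\Omega\Big(\frac{n}{\sqrt{\ln n}}\Big).
\]
Changing one example changes $D_n$ by at most $1$, so McDiarmid's inequality gives $\P[D_n<\E D_n-n^{2/3}]\le e^{-2n^{1/3}}$. By Borel--Cantelli, $D_n\ln n/n\to\infty$ almost surely.

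At a scale $\g<2$, a net point covers at most three integers. Hence $m_n(\g)\ge D_n/3$, and the value of $Q$ at such scales tends to infinity. At the largest scale in $\Gamma$ the net is a single point, and the value of $Q$ is at most $1+\Delta_n(1)$, which tends to $1$. So eventually $\g_n^*\ge2$. If $a$ is the smallest point of the selected net, every other net point $b$ then satisfies $b\ge a+3$, whence $(a+b)/2>2$. The points $1$ and $2$ therefore both lie in the cell of $a$. One of them is misclassified, and $\err(h_n)\ge\mu(2)>0$.
\end{proof}

\end{document}
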